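\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\Ind}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Stochastic neural field equations:\\ When does continuous noise give a continuous solution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the solution of a stochastic neural field equation with multiplicative noise is continuous in space whenever the noise is. The answer is no. There are a continuous, spatially homogeneous Gaussian noise and a $C^1$ diffusion coefficient with values in $[1,3]$ for which the solution is almost surely discontinuous in every ball at every positive time. We also find the exact threshold, assuming a bounded Lipschitz gain and a H\"older continuous kernel and initial condition. Continuity passes from every continuous homogeneous noise to the solution, for all diffusion coefficients in $C_b^{1,\theta}$, if and only if $\theta\ge1/2$. For noises with mean-square modulus $O((\log 1/|z|)^{-a})$, $a>1/2$, the condition becomes $\theta\ge1/(2a+1)$. For Lipschitz coefficients the modulus $\exp(-(\log1/|z|)^\beta)$ suffices when $\beta>1/2$, and does not when $\beta<1/2$.

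\medskip
\noindent\textit{Keywords:} Stochastic neural field equations, multiplicative noise, sample continuity, chaining, path-by-path uniqueness.

\medskip
\noindent\textit{AMS subject classifications:} 60H20, 60G17, 60G60, 92C20.
\end{abstract}

\section{Introduction}

A neural field describes the activity of a piece of cortex by a function of time and position. Fluctuations are commonly modeled by a multiplicative noise \cite{BW}, which leads to
\begin{equation}\label{NF}
dY(t,x)=\Big[-Y(t,x)+\int_{\R^N}w(x,y)G(Y(t,y))dy\Big]dt+\sigma(Y(t,x))dW(t,x).
\end{equation}
Faugeras and Inglis \cite{FI} constructed a random field solution when $\sigma$ is Lipschitz and the noise is a space-time white noise convolved in space with some $\varphi\in L^2(\R^N)$. They regard spatial continuity as the mark of a physically meaningful solution. They prove it when
\[
d(z):=\|\varphi-\varphi(\cdot+z)\|_{L^2(\R^N)}
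\]
is bounded by a power of $|z|$, and the solution then inherits the H\"older exponents of the noise.

The noise itself is continuous under much weaker conditions, which the Dudley--Fernique theorem describes exactly. For instance, $d(z)\le C(\log1/|z|)^{-a}$ with $a>1/2$ is enough. Equation \eqref{NF} does not smooth the noise, but nothing in it appears to roughen the noise either. It is therefore natural to ask whether the solution is continuous whenever the noise is.

Two cases are covered by known methods. For additive noise the question concerns a Gaussian convolution (see \cite{KR}). When $\sigma$ has two bounded derivatives, the construction of Doss and Sussmann \cite{Doss,Suss} writes $Y(\cdot,x)$ as a continuous functional of the driving path. For less regular $\sigma$, the usual approach is to chain the increments of $Y$. Sharp chaining bounds for stochastic integrals are given in \cite{CvW}, but they require a modulus for the integrand, which here contains the unknown. The increments of $Y$ satisfy only a log-normal tail bound in general, and this is too weak for any logarithmic modulus.

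We show that the answer is negative, and that the critical regularity of a bounded diffusion coefficient is exactly $C^{3/2}$. For the modulus $(\log 1/|z|)^{-a}$, the critical H\"older exponent of $\sigma'$ is $\theta=1/(2a+1)$. In both statements continuity holds at the critical exponent. We are not aware of an earlier counterexample, or of an earlier result for general continuous noise below the Doss--Sussmann regularity.

The exponent has a simple heuristic explanation. A ball contains about $2^H$ points at which the fine parts of the noise, of strength $H^{-a}$, are independent. Selecting one of these points amounts to making one binary choice in each of $H$ time blocks. Each choice moves the solution by $r=H^{-a-1/2}$, and so changes $\sigma'(Y)$ by up to $r^\theta$. It can thus add $r^\theta H^{-1/2}$ to $\int\sigma'(Y)dW$, which governs the logarithm of the distance between neighboring solutions. The total is $H^{1/2-\theta(a+1/2)}$, and this diverges precisely when $\theta<1/(2a+1)$.

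The closest related work concerns regularization by noise. When $\sigma$ does not vanish, a change of variable turns \eqref{NF} at a fixed $x$ into an equation with additive noise and a drift as regular as $\sigma'$. Davie \cite{Davie} proved uniqueness for such equations for almost every Brownian path. Catellier and Gubinelli \cite{CG} obtained Lipschitz flows, again for almost every path, for drifts of regularity above $1/2$. Their estimates also lose half a derivative when the path is perturbed. Our problem differs in that it concerns all the paths $W(\cdot,x)$ at once.

Several ingredients of the proofs are borrowed. The counterexample separates solutions one scale at a time, in time windows accumulating at zero, as Hess-Childs and Rowan \cite{HR} do for time-dependent drifts in the plane. It finds exceptional points by the second moment method used for multiplicative chaos \cite{Kahane}. The continuity proof uses a dyadic recursion of sewing type \cite{Gub}, and coverings by adapted processes in the spirit of \cite{RST}.

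The article is organized as follows. Section \ref{sec:cont} fixes the setting and proves the continuity theorem. Section \ref{sec:disc} constructs the discontinuous solutions. Section \ref{sec:comp} combines the two results and relates them to path-by-path uniqueness, and Section \ref{sec:concl} concludes.

\medskip
\noindent\textbf{Notation:} We work on a filtered probability space $(\Omega,\cF,(\cF_t),\bbP)$ with the usual conditions, and write $\E_s=\E[\,\cdot\,|\cF_s]$. The space $C_b^1$ consists of the bounded functions with a bounded continuous derivative. For $\theta\in(0,1]$, $C_b^{1,\theta}$ is the subspace on which the derivative is globally $\theta$-H\"older. For $I=[u,v]$ we set $\osc_If=\sup_{t\in I}|f(t)-f(u)|$. Constants $C$ are deterministic and may change from line to line. Apart from the notation of Section \ref{sec:setting}, symbols are local to each section.

\section{Continuity of the solution}\label{sec:cont}

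\subsection{The equation and the noise}\label{sec:setting}

Let $N\ge1$ and $\|\varphi\|_{L^2(\R^N)}=1$. We write $W$ for the smoothed noise that is called $W^\varphi$ in \cite{FI}. It is a centered Gaussian field, each $W(\cdot,x)$ is a standard $(\cF_t)$-Brownian motion, and
\[
\langle W(\cdot,x)-W(\cdot,x')\rangle_t=t\,d(x-x')^2 .
\]
We call a random field \emph{continuous} if it has a modification that is continuous on $[0,\infty)\times\R^N$.

Throughout, $\sigma$ is globally Lipschitz, and the following holds for some $\alpha\in(0,1]$.

\medskip
\noindent\textbf{(A)} The gain $G$ is bounded and Lipschitz. The initial condition $Y_0$ is deterministic, bounded and $\alpha$-H\"older. The kernel satisfies
\[
\sup_x\|w(x,\cdot)\|_{L^1}<\infty,\qquad \|w(x,\cdot)-w(x',\cdot)\|_{L^1}\le C|x-x'|^\alpha .
\]

The conditions on $w$ are \textbf{(C2')} and \textbf{(C3')} of \cite{FI}. By \cite[Section 3.3]{FI}, Picard iteration yields a unique solution $Y$ of \eqref{NF} with $\sup_{t\le T,x}\E|Y(t,x)|^2<\infty$ for all $T$. We take jointly measurable versions, continuous in $t$, of $Y$ and of all stochastic integrals depending on $x$ (see \cite{SY}). The interaction term $F(t,x)=\int w(x,y)G(Y(t,y))dy$ satisfies
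\begin{equation}\label{F}
|F(t,x)|\le C,\qquad |F(t,x)-F(t,x')|\le C|x-x'|^\alpha .
\end{equation}

Let $A(y,y')=(\sigma(y)-\sigma(y'))/(y-y')$. On the diagonal, set $A(y,y)=\sigma'(y)$ where this exists, and $0$ elsewhere. Then $A$ is bounded, and it is $\theta$-H\"older if $\sigma\in C_b^{1,\theta}$. The difference $D_t=Y(t,x)-Y(t,x')$ satisfies
\begin{equation}\label{D}
\begin{split}
dD_t={}&\big(F(t,x)-F(t,x')-D_t\big)dt+A_tD_t\,dW(t,x)\\
&+\sigma(Y(t,x'))\,d\big(W(t,x)-W(t,x')\big),
\end{split}
\end{equation}
where $A_t=A(Y(t,x),Y(t,x'))$.

\begin{thm}[Continuity]\label{thm:cont}
Assume {\rm\textbf{(A)}} and one of the following, where the bounds on $d$ are required for small $|z|$:
\begin{itemize}
\item[(i)] $\sigma\in C_b^{1,1/2}$, and $W$ is continuous;
\item[(ii)] $\sigma\in C_b^{1,\theta}$ and $d(z)\le C(\log1/|z|)^{-a}$, with $a>1/2$ and $\theta\ge1/(2a+1)$;
\item[(iii)] $\sigma$ is Lipschitz and $d(z)\le C\exp(-(\log1/|z|)^\beta)$, with $\beta>1/2$.
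\end{itemize}
Then $Y$ is continuous.
\end{thm}

We will use the exponential inequality \cite[Chapter IV]{RY}: for a continuous local martingale $M$ starting at zero and $u,v>0$,
\begin{equation}\label{exp}
\bbP\Big(\sup_{t\le T}|M_t|\ge u\sqrt v,\ \langle M\rangle_T\le v\Big)\le2e^{-u^2/2}.
\end{equation}
Case (iii) is routine. We include it because its exponent turns out to be optimal.

\begin{proof}[Proof of Theorem \ref{thm:cont} (iii)]
We may assume $\beta<1$. Put $d_\alpha(x,x')=d(x-x')+|x-x'|^\alpha$, and for $x\ne x'$ let
\[
R_t=\big(D_t,\ d_\alpha(x,x')Y(t,x'),\ d_\alpha(x,x')\big).
\]
By \eqref{F} and \eqref{D}, the drift and diffusion coefficients of $R$ are bounded by $C|R|$. Hence $\log|R|$ has bounded drift and bounded quadratic variation density. Since $|R_0|\le Cd_\alpha(x,x')$, inequality \eqref{exp} gives
\begin{equation}\label{lognormal}
\bbP\Big(\sup_{t\le T}|D_t|\ge C_Te^ud_\alpha(x,x')\Big)\le2e^{-u^2/C_T}.
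\end{equation}
Apply this to all neighboring points of $2^{-j}\Z^N$ in a fixed cube, with $u$ a large multiple of $\sqrt j$. By the Borel--Cantelli lemma, the corresponding increments are eventually at most $\exp(C\sqrt j-cj^\beta)$, with $c>0$. This is summable in $j$, so dyadic chaining gives a continuous modification.
\end{proof}

\subsection{Nets and martingale estimates}

We turn to cases (i) and (ii). We take $\theta=1/2$ in the first, and we may take $\theta=1/(2a+1)$ in the second. Fix a cube $K\subset\R^N$.

Let $e_n^0$ be the infimum of the radii for which $K$ can be covered by $2^{2^n}$ balls of the metric $d(x-x')$. The Dudley--Fernique theorem \cite[Chapters 11 and 13]{LT} states that the stationary Gaussian field $W(1,\cdot)$ has a continuous modification if and only if $\sum_n2^{n/2}e_n^0<\infty$. This holds in both cases. Thus $t\mapsto W(t,\cdot)$ is a Wiener process in $C(K)$. It is $1/3$-H\"older, by Gaussian integrability and Kolmogorov's criterion.

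There are nested finite sets $K_n\subset K$ with $\log|K_n|\le C2^n$, and non-increasing numbers $e_n\ge2^{-Cn}$, $n\geq1$, with the following properties. Every $x\in K$ is within $d_\alpha$-distance $e_n$ of $K_n$, and
\begin{equation}\label{nets}
\bar e_n:=\sum_{m\ge n}2^{m/2}e_m\to0,\qquad 2^{-n}\bar e_n\le C2^{-n/(2\theta)}.
\end{equation}
In case (ii), take the grid of mesh $2^{-2^n}$ and $e_n=C2^{-an}$. In case (i), intersect the cells of that grid with the balls of a nearly optimal covering, pick a point in each non-empty intersection, and add $K_{n-1}$. Then $e_n=2e_n^0+C2^{-n}$ works.

Let $S=\bigcup_nK_n$, and let $\pi_nx$ be a point of $K_n$ nearest to $x$ for $d_\alpha$. Fix a small $T\in(0,1]$. \emph{The constants $C$ in the rest of this section do not depend on $T$.} Put
\[
\delta_n=T2^{-n},\qquad \eta_n=2^{-2^n},
\]
and let $\cD_n$ be the partition of $[0,T]$ into $2^n$ equal intervals. For numbers $(c_I)_{I\in\cD_n}$, write $\|c\|_n=(2^{-n}\sum_Ic_I^2)^{1/2}$.

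The next lemma is an almost sure variant of \cite[Theorem 1]{CvW}.

\begin{lem}\label{lem:mart}
For each $n$, let $\mathcal M_n$ be a family of at most $\exp(C_02^n)$ continuous martingales starting at zero, with $\langle M\rangle_T\le C_0$. There is $C=C(C_0)$ such that almost surely, for all large $n$ and all $M\in\mathcal M_n$,
\[
\sup_{t\le T}|M_t|\le C2^{n/2}\langle M\rangle_T^{1/2}+\eta_n .
\]
\end{lem}

\begin{proof}
Apply \eqref{exp} with $u^2=2(C_0+3)2^n$ and $v=C_02^{-j}$, $0\le j\le2^{n+2}$. The total probability of failure is at most $2e^{-2^n}$, which is summable. The smallest of these $v$ with $v\ge\langle M\rangle_T$ is at most $2\langle M\rangle_T+C_0\eta_n^4$.
\end{proof}

For $I\in\cD_n$ and $p,p'\in K_n$, define
\begin{align*}
\omega_I(p)&=\osc_IW(\cdot,p)+\delta_n^{1/2},\\
\chi_I(p,p')&=\osc_I\big(W(\cdot,p)-W(\cdot,p')\big)+d_\alpha(p,p')\,\omega_I(p')+\eta_n .
\end{align*}
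Almost surely, for all large $n$ and all $p,p'\in K_n$,
\begin{equation}\label{noise}
\|\omega(p)\|_n\le C\delta_n^{1/2},\qquad
\|\chi(p,p')\|_n\le Cd_\alpha(p,p')\delta_n^{1/2}+\eta_n,\qquad
\max_I\omega_I(p)\le2^{-n/4}.
\end{equation}
Indeed, for a standard Brownian motion $B$, the variables $(\osc_IB)^2/\delta_n$ are i.i.d.\ with a fixed law that has an exponential moment. For $C$ large, the probability that their mean exceeds $C$ is at most $|K_n|^{-2}e^{-2^n}$. This gives the first two bounds. The third follows from the H\"older continuity of $W$ in $C(K)$.

\subsection{Approximation by local solutions}

By a \emph{local solution at the site $p$} we mean a solution of the scalar equation
\[
dX_t=(F(t,p)-X_t)dt+\sigma(X_t)dW(t,p),
\]
in which $F$ is the given interaction term of $Y$. Let $\cX_n$ consist of the processes $Y(\cdot,p)$, $p\in K_n$, together with all local solutions at sites of $K_n$ that start at a multiple of $\delta_n$ from a point of $\eta_n\Z\cap[-2^{n+1},2^{n+1}]$. Then $\cX_n\subset\cX_{n+1}$ and $\log|\cX_n|\le C2^n$.

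The following estimates hold for all members of $\cX_n$ simultaneously. They may therefore be applied to members chosen according to the whole sample path.

\begin{lem}\label{lem:step}
If $T$ is small enough, then almost surely the following holds for all large $n$. Let $I=[u,v]\in\cD_n$. Let $X,X'\in\cX_n$ have sites $p,p'$, start no later than $u$, and satisfy $|X_u|,|X'_u|\le2^{n/2+1}$. Then, with $\gamma_n=C2^{-\theta n/4}$,
\[
\osc_IX\le C\omega_I(p),\qquad
\sup_I|X-X'|\le(1+\gamma_n)|X_u-X'_u|+C\chi_I(p,p').
\]
\end{lem}

\begin{proof}
Let $\Delta=X-X'$ and $A_t=A(X_t,X'_t)$. In the equations for $X$ and $\Delta$ on $I$, freeze the stochastic integrands at time $u$. The remainders are
\begin{gather*}
\int_u^\cdot(\sigma(X_t)-\sigma(X_u))dW(t,p),\qquad\int_u^\cdot(A_t\Delta_t-A_u\Delta_u)dW(t,p),\\
\int_u^\cdot(\sigma(X'_t)-\sigma(X'_u))\,d(W(t,p)-W(t,p')).
\end{gather*}
Their integrands are bounded because $\sigma$ is bounded. We apply Lemma \ref{lem:mart} to all of them, and note that $2^{n/2}\delta_n^{1/2}=\sqrt T$. For $X$ this gives
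\[
\osc_IX\le C\osc_IW(\cdot,p)+\delta_n(C+2^{n/2+1}+\osc_IX)+C\sqrt T\osc_IX+\eta_n ,
\]
and the first claim follows for small $T$.

By the first claim and \eqref{noise}, we have $|A_t\Delta_t-A_u\Delta_u|\le C\osc_I\Delta+C2^{-\theta n/4}|\Delta_u|$. The drift of $\Delta$ contributes at most $\delta_n(Cd_\alpha(p,p')+|\Delta_u|+\osc_I\Delta)$. The frozen terms and the third remainder contribute at most $C\omega_I(p)|\Delta_u|+C\chi_I(p,p')$. Hence
\[
\osc_I\Delta\le C2^{-\theta n/4}|\Delta_u|+C\chi_I(p,p')+C\sqrt T\osc_I\Delta ,
\]
and the last term can be absorbed.
\end{proof}

For $x\in S$ and $I=[u,v]\in\cD_n$, let $X^I$ be the local solution at $\pi_nx$ that starts at time $u$ from $Y(u,x)$ rounded to $\eta_n\Z$. Put $E_I(x)=\sup_I|Y(\cdot,x)-X^I|$.

\begin{lem}\label{lem:approx}
If $T$ is small enough, then almost surely $Y$ is bounded on $[0,T]\times S$, and for all large $n$,
\[
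\sup_{x\in S}\|E(x)\|_n\le C2^{-n}\bar e_n .
\]
\end{lem}

\begin{proof}
Let $n_0$ be a large random index from which \eqref{noise}, Lemma \ref{lem:step} and the bound $\eta_n\le2^{-n/2}e_n$ hold. Fix $x\in S$ and put $y^*=\sup_{t\le T}|Y(t,x)|<\infty$. Let $n(x)$ be the least $n\ge n_0$ with $2^{n/2}\ge y^*$.

Let $n\ge n(x)$, and let $I',I''$ be the left and right halves of $I\in\cD_n$. Then $X^I\in\cX_n$, and $|X^I|\le2^{n/2+1}$ on $I$ by Lemma \ref{lem:step}. Apply that lemma at level $n+1$, first to $X^I,X^{I'}$ on $I'$ and then to $X^I,X^{I''}$ on $I''$. Here $\chi$ is evaluated at $(\pi_nx,\pi_{n+1}x)$. In the second application the initial distance is at most $E_{I'}+C\chi_{I'}+C\eta_n$. We obtain
\[
E_I\le(1+\gamma_{n+1})(E_{I'}+E_{I''})+C(\chi_{I'}+\chi_{I''}+\eta_n).
\]
Since $d_\alpha(\pi_nx,\pi_{n+1}x)\le2e_n$, Minkowski's inequality and \eqref{noise} yield
\[
2^n\|E\|_n\le(1+\gamma_{n+1})\,2^{n+1}\|E\|_{n+1}+C2^{n/2}e_n .
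\]
For large $m$ we have $\pi_mx=x$ and $Y(\cdot,x)\in\cX_m$, so Lemma \ref{lem:step} gives $2^m\|E\|_m\le C2^m\eta_m\to0$. As $\sum\gamma_n\le C$, iteration shows that $2^n\|E\|_n\le C\bar e_n$ for all $n\ge n(x)$.

It remains to bound $n(x)$ uniformly in $x$. Summing $\osc_IY(\cdot,x)\le2E_I+C\omega_I(\pi_nx)$ at level $n=n(x)$ gives
\[
y^*\le|Y(0,x)|+C+C\sqrt T\,2^{n(x)/2}.
\]
If $n(x)>n_0$, then $2^{n(x)/2}\le\sqrt2\,y^*$, and so $y^*\le2|Y(0,x)|+C$ for small $T$. Otherwise $y^*\le2^{n_0/2}$. Thus $y^*$ and $n(x)$ are bounded on $S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cont} (i) and (ii)}

Let $\rho_n$ be the largest integer power of $2$ not exceeding $2^{-n}\bar e_n$. By \eqref{nets}, for large $n$,
\begin{equation}\label{rho}
\rho_{n+1}\le\rho_n/2,\qquad 2^{n/2}\rho_n^\theta\le C,\qquad \eta_n\le2^{-Cn}\le\rho_n\le1 .
\end{equation}

\medskip
\noindent\textit{Step 1: A small family of adapted approximations.}
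Let $x\in S$ and $p\in K_n$ with $d_\alpha(x,p)\le2e_n$. Define a right-continuous process $Z=Z^{n,x,p}$ as follows. On each interval of $\cD_n$, with left endpoint $u$, it is the local solution at $p$ started from $Y(u,x)$ rounded to $\rho_n\Z$.

By Lemma \ref{lem:step}, its distance from $Y(\cdot,x)$ on that interval is at most $E_I+C\rho_n+C\chi_I(p,\pi_nx)$. By Lemma \ref{lem:approx} and \eqref{noise}, the $\|\cdot\|_n$-norm of this bound is at most $C\rho_n$. Thus, for large $n$ and all such $x,p$,
\begin{equation}\label{Z}
\begin{gathered}
\int_0^T|Z_t-Y(t,x)|^2dt\le CT\rho_n^2,\\
\sup_t|Z_t-Y(t,x)|+\sum_t|Z_t-Z_{t-}|\le C2^n\rho_n\le C\bar e_n .
\end{gathered}
\end{equation}

Now take $p\in K_n$ and integers $j_0,\dots,j_{2^n-1}$ with $|j_0|\le2^{n+1}/\rho_n$ and $\sum_{i\ge1}|j_i|\le C_12^n$. These data define an adapted process. It starts at $\rho_nj_0$ and evolves as a local solution at $p$. At time $i\delta_n$, $i\geq1$, it is rounded to $\rho_n\Z$ and then shifted by $\rho_nj_i$. Let $\cZ_n$ be the family of these processes.

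The number of $j\in\Z^m$ with $|j|_1\le L$ is at most $2^L\sum_j2^{-|j|_1}=2^L3^m$. Hence $\log|\cZ_n|\le C2^n$. By \eqref{Z}, we can fix a deterministic $C_1$ such that almost surely, for large $n$, the path of every $Z^{n,x,p}$ equals the path of some member of $\cZ_n$ with site $p$.

\medskip
\noindent\textit{Step 2: The stretching exponent.}
For $\lambda>0$, let
\[
A^\lambda(y,y')=A(\bar y+h/2,\bar y-h/2),\qquad \bar y=(y+y')/2,\quad h=|y-y'|\vee\lambda .
\]
Then $A^\lambda=A$ where $|y-y'|\ge\lambda$, and $|A^\lambda-A|\le C\lambda^\theta$ everywhere. Since $|\nabla A(y,y')|\le C|y-y'|^{\theta-1}$, the function $A^\lambda$ has Lipschitz constant at most $C\lambda^{\theta-1}$.

Consider the martingales $\int A^\lambda(Z,Z')dW(\cdot,p)$, where $Z,Z'\in\cZ_m$ have the same site $p$ and $\lambda\in[\rho_m,1]$ is a power of $2$. Apply Lemma \ref{lem:mart} to them, and to all differences between such a martingale of level $m$ and one of level $m+1$. Let $n_1$ be a random index from which all the estimates so far hold.

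Fix a power $\lambda\le1$ of $2$, an index $n\ge n_1$ with $\rho_n\le\lambda$, and $x,x'\in S$ with $d_\alpha(x,x')\le e_n$. For $n_1\le m\le n$, choose members $Z_m,Z_m'$ of $\cZ_m$ whose paths are those of $Z^{m,x,\pi_mx}$ and $Z^{m,x',\pi_mx}$. Let $M_m$ be the corresponding martingale with parameter $\lambda\vee\rho_m$.

We estimate the bracket of $M_{m+1}-M_m$ by \eqref{Z}. If $\rho_m>\lambda$, we use the bound on $A^\lambda-A$, the H\"older continuity of $A$ and Jensen's inequality. Otherwise we use the Lipschitz bound on $A^\lambda$. The result is
\[
\langle M_{m+1}-M_m\rangle_T^{1/2}\le C\sqrt T\Big(\rho_m^\theta\min(1,\rho_m/\lambda)^{1-\theta}+e_m\Big).
\]
Multiply by $2^{m/2}$ and sum over $m$. By Lemma \ref{lem:mart}, \eqref{nets} and \eqref{rho},
\begin{equation}\label{M}
\sup_{t\le T}|M_n(t)|\le C\sqrt T\log(1/\lambda)+C2^{n_1/2}.
\end{equation}
We take $T$ so small that $C\sqrt T\le1/4$ here.

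\medskip
\noindent\textit{Step 3: Uniform continuity.}
Given $\lambda$, take $n$ large, and then $x,x'$ close enough. By \eqref{Z} and the uniform continuity of $Y(0,\cdot)$ on $S$, we can arrange the following. The processes $Z_n,Z'_n$ stay within $\lambda$ of $Y(\cdot,x),Y(\cdot,x')$. Their difference $\Delta=Z_n-Z_n'$ has $|\Delta_0|\le\lambda$, and its jumps have total size at most $\lambda$.

Suppose that $|\Delta_t|>2\lambda$, and let $s=\sup\{u\le t:|\Delta_u|\le2\lambda\}$. Then $|\Delta_s|\le3\lambda$, and $|\Delta|\ge2\lambda$ on $[s,t]$. Between jumps,
\[
d\log|\Delta|=A(Z_n,Z_n')\,dW(\cdot,\pi_nx)-\big(1+\tfrac12A(Z_n,Z_n')^2\big)dt .
\]
On $[s,t]$ the stochastic integral has the same increments as $M_n$, because a continuous martingale is constant on every interval on which its bracket is constant \cite[Chapter IV]{RY}. Both facts hold simultaneously for the countably many pairs in question. The jumps add at most $1/2$ to $\log|\Delta|$.

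Hence $|\Delta_t|\le3\lambda\exp(2\sup|M_n|+1/2)$, and \eqref{M} gives
\[
\sup_{t\le T}|Y(t,x)-Y(t,x')|\le C\exp(C2^{n_1/2})\,\lambda^{1/2}.
\]
Since $n_1$ does not depend on $\lambda$, the map $x\mapsto Y(\cdot,x)\in C[0,T]$ is almost surely uniformly continuous on $S$.

The only property of the initial condition that we used, here or in Lemma \ref{lem:approx}, is that it is almost surely uniformly continuous (hence bounded) on $S$. We may therefore repeat the argument on $[T,2T]$, and so on. By \eqref{lognormal}, the continuous extension from $S$ to $K$ is a modification of $Y$. As $K$ is arbitrary, the proof is complete. \qed

\section{Continuous noise with a discontinuous solution}\label{sec:disc}

\begin{thm}[Discontinuity]\label{thm:disc}
Let $N\ge1$. In each of the following cases there are $\varphi$ and $\sigma$, with $\|\varphi\|_{L^2}=1$ and $1\le\sigma\le3$, that have the stated properties as $z\to0$:
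\begin{itemize}
\item[(i)] given $a>1/2$ and $0<\theta<1/(2a+1)$: \ $d(z)\asymp(\log1/|z|)^{-a}$ and $\sigma\in C_b^{1,\theta}$;
\item[(ii)] given $0<\beta<1/2$: \ $d(z)\asymp\exp(-(\log1/|z|)^\beta)$ and $\sigma\in C_b^1$;
\end{itemize}
and for which the following holds. The noise $W$ is continuous. For any $G,w,Y_0$ satisfying {\rm\textbf{(A)}}, almost surely there is no $t>0$ and no ball on which $Y(t,\cdot)$ agrees almost everywhere with a continuous function.
\end{thm}

In particular, $Y$ has no continuous modification. The continuity of $W$ follows from the bounds on $d$ and the Dudley--Fernique theorem.

\subsection{The noise and the diffusion coefficient}

Put $v_j=(1+j)^{-a}$ in case (i), and $v_j=\exp(-(j\log2)^\beta)$ in case (ii). Let $\varphi_0$ be smooth and supported in $\{|x|\le1/2\}$, with $\|\varphi_0\|_{L^2}=1$. Let $R(z)=\int\varphi_0(y)\varphi_0(y+z)dy$. Take independent noises $W_j$ with covariances $(s\wedge t)R(2^j(x-x'))$, and set
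\[
W=\sum_{j\ge0}(v_j^2-v_{j+1}^2)^{1/2}W_j .
\]
This field has the law of the smoothed noise whose real, even kernel $\varphi$ is defined by
\[
\hat\varphi(\xi)=\Big(\sum_j(v_j^2-v_{j+1}^2)2^{-jN}|\hat\varphi_0(2^{-j}\xi)|^2\Big)^{1/2}.
\]
By Picard iteration, the law of $Y$ depends only on the law of the noise. We may therefore work with the series.

We have $d(z)^2=2\sum_i(v_i^2-v_{i+1}^2)(1-R(2^iz))$. Thus $d(z)^2\ge2v_j^2$ when $|z|\ge2^{-j}$. When also $|z|\le2^{1-j}$, we have $d(z)^2\le2v_j^2+C\sum_{i<j}4^{i-j}v_i^2\le Cv_j^2$, because $v_{j+1}/v_j\to1$. So $d$ has the stated order.

For $k\ge1$, define
\[
H_k=2^{k^2},\qquad\delta_k=2^{-k}/H_k,\qquad\varepsilon_k=v_{H_k},\qquad r_k=\varepsilon_k\delta_k^{1/2}.
\]
Let $b_k=r_k^\theta$ in case (i), and $b_k=H_k^{(2\beta-1)/4}$ in case (ii). Set
\[
\sigma(y)=2+\sum_{k\ge1}b_kr_k\sin(y/r_k),\qquad \Gamma_k=b_k\delta_k^{-1/2}.
\]
Since $b_k\le1$ and $r_k\le2^{-k}$, we have $1\le\sigma\le3$. Clearly $\sigma\in C_b^1$. In case (i), $\sigma'$ is $\theta$-H\"older, since $r_{k+1}\le r_k/2$ gives $\sum_kr_k^\theta\min(2,h/r_k)\le Ch^\theta$.

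We shall need two properties of these sequences:
\begin{gather}
\sum_{j>k}b_j+r_k\sum_{j<k}b_j/r_j=o(b_k),\tag{\textbf{P1}}\\
\sum_k2^k\,\Gamma_k^{-1}\log(1/r_{k+1})<\infty.\tag{\textbf{P2}}
\end{gather}
The first holds because the ratios of successive terms of $(b_k)$, and of $(r_k/b_k)$, tend to zero. For the second, in case (i) we have $\Gamma_k=2^{(1/2-\theta(a+1/2))k^2+O(k)}$ and $\log(1/r_{k+1})=O(k^2)$. In case (ii) we have $\Gamma_k\ge2^{(2\beta+1)k^2/4}$ and $\log(1/r_{k+1})\le2^{\beta k^2+O(k)}$. The restrictions on $\theta$ and $\beta$ make the series converge.

\subsection{A change of measure on one time block}

Fix $k$ and omit it from the notation. All $o(\cdot)$ terms refer to $k\to\infty$. They are deterministic, and uniform in times and positions.

Split the noise as $W=W^c+W^f$, where the fine part $W^f$ consists of the terms with $j\ge H$. It has variance $\varepsilon^2t$, and its paths at points at distance at least $2^{-H}$ are independent.

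Fix a block $I=[s,s+\delta]$. Let $\cG$ be generated by $\cF_s$ and the increments of $W^c$ on $I$. Let $Y^c$ solve \eqref{NF} on $I$ with noise $W^c$ and initial condition $Y(s,\cdot)$, so that $Y^c$ is $\cG$-measurable. For $t\in I$, define
\begin{gather*}
X(t,x)=\int_s^t\sigma(Y^c(u,x))dW^f(u,x),\qquad
g(t,x)=-\sin\frac{Y^c(t,x)}r\,\sin\frac{X(t,x)}r,\\
\zeta_t(x)=\kappa\delta^{-1/2}\int_s^{t\wedge\tau}g(u,x)dW^c(u,x).
\end{gather*}
Here $\tau=\tau(x)$ is the first time at which $|\zeta_t(x)|=1/2$ (infinite if there is none), and $\kappa\in(0,1)$ is a constant fixed below. Write $\zeta(x)=\zeta_{s+\delta}(x)$. We shall use $1+\zeta(x)$ as a probability density.

Given $\cG$, these processes are functionals of the increments of $W^f(\cdot,x)$ on $I$. Under a change of sign of those increments, $X$, $g$ and $\zeta$ are odd, while $\tau$ is even. Both statements follow by approximating the integrals by Riemann sums. Hence $\E[\zeta(x)|\cG]=0$, and conditional independence gives
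\begin{equation}\label{orth}
|\zeta(x)|\le\tfrac12,\qquad\E_s\zeta(x)=0,\qquad\E_s[\zeta(x)\zeta(x')]=0\quad\text{if }|x-x'|\ge2^{-H}.
\end{equation}

\begin{lem}\label{lem:corr}
There are constants $\kappa,c_1\in(0,1)$ such that for $t\in I$,
\[
\E_s\big[\Ind_{\{t<\tau\}}\,g(t,x)\,\sigma'(Y(t,x))\big]\ge c_1b\,\Ind_{\{t\ge s+\delta/2\}}-o(b).
\]
\end{lem}

\begin{proof}
\textit{Step 1: Removing the nonlocal dependence.}
Let $F^c$ be the interaction term of $Y^c$. At every position,
\[
Y-Y^c-X=\int_s^t\big(F-F^c-(Y-Y^c)\big)du+\int_s^t\big(\sigma(Y)-\sigma(Y^c)\big)dW ,
\]
and $\E_sX^2\le9\varepsilon^2\delta=9r^2$. For $E\in\cF_s$, apply Gronwall's lemma to $\sup_y\E[\Ind_E|Y-Y^c|^2(t,y)]$, using \textbf{(A)}. This gives $\E_s|Y-Y^c|^2\le Cr^2$. The displayed identity then gives $\E_s|Y-Y^c-X|^2\le C\delta r^2$.

By \textbf{(P1)},
\begin{equation}\label{mod}
|\sigma'(y)-\sigma'(y')|\le2b|y-y'|/r+o(b).
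\end{equation}
So $\sigma'(Y)$ may be replaced by $\sigma'(Y^c+X)$, with an error that is $o(b)$ in conditional $L^1$-norm. By \textbf{(P1)} again, and with an error of the same size, it may be replaced by
\[
\sum_{j<k}b_j\cos\frac{Y^c}{r_j}+b\cos\frac{Y^c}r\cos\frac Xr+b\,g .
\]
The first two terms are even in the fine noise, while $\Ind_{\{t<\tau\}}g$ is odd. The expectation in the lemma therefore equals $b\,\E_s[\Ind_{\{t<\tau\}}g^2]+o(b)$.

\medskip
\noindent\textit{Step 2: A lower bound for $\E_sg^2$.}
Let $t\ge s+\delta/2$. Given $\cG$, the variable $X(t,x)/r$ is a centered Gaussian of variance at least $1/2$. Hence $\E[\sin^2(X/r)|\cG]\ge(1-e^{-1})/2\ge1/4$.

Next let $c\le1/18$ be a small positive constant, and use the mild form of the equation for $Y^c$ on $[t-cr^2,t]\subset I$. It gives $Y^c(t,x)/r=m+\xi+O(r)$, where $m$ is $\cF_{t-cr^2}$-measurable. Conditionally on that $\sigma$-field, and for large $k$, the variable $\xi$ has mean zero, variance $q\in[c/2,9c]$, and third absolute moment at most $Cc^{3/2}$. By Taylor's formula, the conditional mean of $\sin^2(m+\xi)$ is at least
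\[
(1-2q)\sin^2m+q-Cc^{3/2}\ge c/4
\]
if $c$ is small enough. Thus $\E_sg^2\ge c/20=:2c_1$ for large $k$.

Finally, $\bbP(\tau\le s+\delta\,|\,\cF_s)\le4\E_s\zeta(x)^2\le4\kappa^2$. We take $4\kappa^2=c_1$.
\end{proof}

We now show that the density $1+\zeta(x)$ pushes apart the solutions at $x$ and at a nearby point $x+z$. Let $z\ne0$ and $\eta=d(z)$, and suppose that
\begin{equation}\label{z}
\eta\le r^2,\qquad|F(t,x)-F(t,x+z)|\le\eta\quad\text{for all }t.
\end{equation}
For $\Lambda\ge1$, put
\[
D_t=Y(t,x)-Y(t,x+z),\qquad V^\Lambda_t=\tfrac12\log\big(D_t^2+\eta^2/\Lambda\big),\qquad\psi_t=\frac{D_t^2}{D_t^2+\eta^2/\Lambda}.
\]
We have $d\langle D\rangle_t=(A_t^2D_t^2+\Sigma_t\eta^2)dt$, where $\Sigma_t=\sigma(Y(t,x))\sigma(Y(t,x+z))\in[1,9]$. The function $f(D)=\frac12\log(D^2+\eta^2/\Lambda)$ satisfies
\[
Df'=\psi,\qquad\eta|f'|\le\sqrt\Lambda/2,\qquad D^2f''=\psi(1-2\psi),\qquad\eta^2f''=\Lambda(1-\psi)(1-2\psi).
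\]
By \eqref{D} and It\^o's formula, the drift $B_t$ and the bracket of $V^\Lambda$ satisfy
\begin{equation}\label{V}
B_t=\tfrac12\Sigma_t\Lambda(1-\psi_t)(1-2\psi_t)+O(\sqrt\Lambda),\qquad d\langle V^\Lambda\rangle_t\le C\Lambda\,dt .
\end{equation}
The drift increases $V^\Lambda$ when $\psi$ is small. The change of measure will do so in the remaining range.

\begin{lem}\label{lem:growth}
Let $\Lambda=\Lambda_k:=\kappa c_1\Gamma_k/42$, and assume \eqref{z}. For large $k$, on the event $\{|D_s|\le r^2\}$,
\[
\E_s\big[(1+\zeta(x))(V^\Lambda_{s+\delta}-V^\Lambda_s)\big]\ge\Lambda\delta/5,\qquad \E_s|D_{s+\delta}|\le Cr^2 .
\]
\end{lem}

\begin{proof}
Gronwall's lemma applied to \eqref{D} gives $\E_sD_t^2\le Cr^4$ on $I$. This proves the second claim. By \eqref{mod}, it also gives $\E_s|A_t-\sigma'(Y(t,x))|=o(b)$.

By \textbf{(P2)} we have $\Gamma\to\infty$, so $(\Lambda\delta)^{1/2}\le b\Gamma^{-1/2}=o(b)$. Since $\psi$ is a $2$-Lipschitz function of $V^\Lambda$, \eqref{V} gives $\E_s|\psi_t-\psi_s|\le C(\Lambda\delta)^{1/2}=o(b)$.

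By It\^o's product rule, the expectation in the first claim equals
\[
\E_s\int_I(1+\zeta_t)B_t\,dt+\E_s\int_Id\langle V^\Lambda,\zeta\rangle_t .
\]
For the first term, note that $(1+\zeta_t)\Sigma_t/2\in[1/4,7]$ and $(1-\psi)(1-2\psi)\ge1-3\psi$. This term is thus at least $(1/4-21\psi_s-o(1))\Lambda\delta$.

For the second term, the covariation density of $W^c(\cdot,x)$ with $W(\cdot,x)$ is $1-\varepsilon^2$. Its covariation density with $W(\cdot,x)-W(\cdot,x+z)$ lies in $[0,\eta^2/2]$. Hence
\[
d\langle V^\Lambda,\zeta\rangle_t=\kappa\delta^{-1/2}\Ind_{\{t<\tau\}}\,g(t,x)\Big((1-\varepsilon^2)\psi_tA_t+O(\eta\sqrt\Lambda)\Big)dt .
\]
Here $\eta\sqrt\Lambda\le(\Lambda\delta)^{1/2}=o(b)$, and $\E_s|\psi_tA_t-\psi_s\sigma'(Y(t,x))|=o(b)$. By Lemma \ref{lem:corr}, the second term is at least
\[
(\kappa c_1\psi_s/2-o(1))\,\Gamma\delta=(21\psi_s-o(1))\,\Lambda\delta .
\]
Adding the two bounds proves the lemma.
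\end{proof}

\subsection{Proof of Theorem \ref{thm:disc}}

Fix a closed ball $\cB$, a time $T\ge1$, a large integer $\ell$, and $n\ge\ell$. Constants may now depend on $\cB$ and $T$, but not on $\ell$, $n$ or $x$.

By continuity of $d$, choose $z_n$ with $\eta=d(z_n)=r_{n+1}^2$. The lower bound on $d$ shows that $z_n\to0$ and $|z_n|^\alpha=o(d(z_n))$. By \eqref{F}, condition \eqref{z} therefore holds for $z=z_n$ and all $k\le n$, once $n$ is large.

For $\ell\le k\le n$, divide the window $[2^{-k},2^{1-k}]$ into $H_k$ blocks, with endpoints $s_{k,i}=2^{-k}+i\delta_k$. Windows with larger $k$ come earlier in time. Let $\zeta_{k,i}(x)$ be the variable $\zeta(x)$ of level $k$ for the block starting at $s_{k,i}$. With $\min\emptyset=\infty$, set
\begin{gather*}
\nu_k=\nu_k(x)=\min\{0\le i\le H_k:\ |D_{s_{k,i}}|>r_k^2\},\\
L(x)=\prod_{k=\ell}^n\ \prod_{i=0}^{H_k-1}\big(1+\Ind_{\{i<\nu_k\}}\zeta_{k,i}(x)\big).
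\end{gather*}
By \eqref{orth}, each factor is positive and has conditional mean one given the past. Thus $\bbQ_x=L(x)\bbP$ is a probability measure.

\medskip
\noindent\textit{Step 1: The second moment.}
Compute $\E[L(x)L(x')]$ by conditioning backwards in time. By \eqref{orth}, a block of level $k$ contributes the factor $1$ if $|x-x'|\ge2^{-H_k}$, and at most $5/4$ otherwise. Also $\sum_{j\le k}H_j\le2H_k$. Hence the average $\bar L$ of $L$ over $\cB$ has mean one, and
\begin{equation}\label{var}
\operatorname{Var}\bar L\le C\sum_{k\ge\ell}2^{-NH_k}(5/4)^{2H_k}.
\end{equation}
The right-hand side tends to zero as $\ell\to\infty$.

\medskip
\noindent\textit{Step 2: A separation persists.}
Fix $x$, and write $\bbQ=\bbQ_x$ and $U=V^1$. By \eqref{V}, under $\bbP$ the process $U$ has bounded drift and bounded bracket density.

On $\{\nu_k=i\}$ we have $U_{s_{k,i}}\ge2\log r_k$. On this event no factor of $L(x)$ is active during $J=[s_{k,i},2^{1-k}]$, or during $J=[s_{k,i},T]$ if $k=\ell$. The conditional law of $U$ on $J$ is therefore the same under $\bbQ$ as under $\bbP$, and
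\begin{equation}\label{persist}
\E_{\bbQ}\Big[\sup_{t\in J}|U_t-U_{s_{k,i}}|\ \Big|\ \cF_{s_{k,i}}\Big]\le C\qquad\text{on }\{\nu_k=i\}.
\end{equation}
Put $\nu_{n+1}=0$, and note that $U\ge\log\eta=2\log r_{n+1}$ always. Writing $U^-$ for the negative part, we obtain
\begin{equation}\label{start}
\E_{\bbQ}\big[U^-_{2^{-k}};\ \nu_{k+1}<\infty\big]\le C\log(1/r_{k+1}),\qquad\ell\le k\le n .
\end{equation}

\medskip
\noindent\textit{Step 3: The separation climbs through the scales.}
Fix $k$, and put $V=V^{\Lambda_k}$, $\nu=\nu_k\wedge H_k$ and $t^*=s_{k,\nu}$. The event $\{\nu_{k+1}<\infty\}$ belongs to $\cF_{2^{-k}}$. Summing Lemma \ref{lem:growth} over the blocks $i<\nu$ gives
\[
\tfrac15\Lambda_k\delta_k\,\E_{\bbQ}[\nu;\ \nu_{k+1}<\infty]\le\E_{\bbQ}\big[V_{t^*}-V_{2^{-k}};\ \nu\ge1,\ \nu_{k+1}<\infty\big].
\]
We have $V\le|D|$, and the second claim of Lemma \ref{lem:growth} gives
\[
\E_{\bbQ}[|D_{t^*}|;\ \nu\ge1]\le\sum_{i<H_k}\E_{\bbQ}\big[|D_{s_{k,i+1}}|;\ i<\nu_k\big]\le CH_kr_k^2\le C .
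\]
Moreover $V\ge U-\frac12\log\Lambda_k$ and $\Lambda_k\le1/r_k$. Since $\delta_k\nu=2^{-k}$ on $\{\nu_k=\infty\}$, these bounds and \eqref{start} yield
\[
\bbQ(\nu_k=\infty,\ \nu_{k+1}<\infty)\le C2^k\,\Gamma_k^{-1}\log(1/r_{k+1}).
\]
Sum over $\ell\le k\le n$. By \textbf{(P2)}, $\bbQ(\nu_\ell=\infty)\to0$ as $\ell\to\infty$, uniformly in $n$ and $x$.

Now define
\[
E_n(x)=\big\{|Y(t,x)-Y(t,x+z_n)|\ge r_\ell^3/2\ \text{ for all }t\in[2^{1-\ell},T]\big\},
\]
and take $n$ so large that $\eta\le r_\ell^3/2$. If $\nu_\ell<\infty$ and $E_n(x)$ fails, then $U$ falls from at least $2\log r_\ell$ to below $3\log r_\ell$. By \eqref{persist}, this has $\bbQ$-probability at most $C/\log(1/r_\ell)$. Hence there are numbers $q_\ell\to0$ such that $\bbQ_x(E_n(x)^c)\le q_\ell$ for all $x$ and all sufficiently large $n$.

\medskip
\noindent\textit{Step 4: Back to $\bbP$.}
Let $\Omega_n$ be the event that $E_n(x)$ occurs for a set of $x\in\cB$ of positive Lebesgue measure. Outside $\Omega_n$, the variable $\bar L$ equals the average of $L(x)\Ind_{E_n(x)^c}$ over $\cB$. That average has expectation at most $q_\ell$. Therefore
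\[
\bbP(\Omega_n^c)\le\bbP(\bar L<1/2)+2q_\ell\le4\operatorname{Var}\bar L+2q_\ell .
\]
By \eqref{var} and Fatou's lemma, the probability that $\Omega_n$ occurs for infinitely many $n$ tends to one as $\ell\to\infty$. So almost surely this happens for arbitrarily large $\ell$, and then
\[
\limsup_{n\to\infty}\ \operatorname*{ess\,sup}_{x\in\cB}|Y(t,x)-Y(t,x+z_n)|>0\qquad\text{for every }t\in(0,T].
\]
Since $z_n\to0$, the function $Y(t,\cdot)$ cannot agree almost everywhere with a continuous function on a neighborhood of $\cB$. We conclude by letting $\cB$ range over the rational balls and $T$ over the integers. \qed

\section{Comparison of the two results}\label{sec:comp}

The exponents in Theorems \ref{thm:cont} and \ref{thm:disc} match.

\begin{cor}
Fix $N\ge1$, $\theta\in(0,1]$, and any $G,w,Y_0$ satisfying {\rm\textbf{(A)}}.
\begin{itemize}
\item[(i)] The solution is continuous for every $\sigma\in C_b^{1,\theta}$ and every $\varphi$ with continuous noise if and only if $\theta\ge1/2$.
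\item[(ii)] Let $a>1/2$. The solution is continuous for every $\sigma\in C_b^{1,\theta}$ and every $\varphi$ with $d(z)=O((\log1/|z|)^{-a})$ if and only if $\theta\ge1/(2a+1)$.
\end{itemize}
\end{cor}

\begin{proof}
Combine the two theorems. For (i), note that any $\theta<1/2$ is less than $1/(2a+1)$ for some $a>1/2$.
\end{proof}

Suppose now that $\sigma\in C_b^1$ and $\inf\sigma>0$, and let $\Xi(y)=\int_0^ydu/\sigma(u)$. It\^o's formula gives
\begin{equation}\label{lamperti}
\Xi(Y(t,x))=\Xi(Y_0(x))+\int_0^t\Big[\frac{F-Y}{\sigma(Y)}-\frac{\sigma'(Y)}2\Big](s,x)\,ds+W(t,x).
\end{equation}
So continuity of $Y$ implies continuity of $W$. Together with Theorem \ref{thm:cont} (i), this proves the following.

\begin{cor}
Assume {\rm\textbf{(A)}}, $\sigma\in C_b^{1,1/2}$ and $\inf\sigma>0$. Then $Y$ is continuous if and only if $W$ is continuous.
\end{cor}

\begin{rem}[The discontinuities are bounded]
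Lemma \ref{lem:approx} uses only that $\sigma\in C_b^{1,\theta}$ for some $\theta>0$, that $\sum2^{n/2}e_n<\infty$, and that the initial condition is bounded on $S$. It thus applies, on successive time intervals, to the examples of Theorem \ref{thm:disc} (i). By \eqref{lognormal} and Fubini's theorem, those solutions are almost surely essentially bounded on compact sets.
\end{rem}

\begin{rem}[Exceptional points for path-by-path uniqueness]
Take $w=0$ in Theorem \ref{thm:disc}. Then \eqref{lamperti} is an equation $\xi_t=\xi_0+\int_0^tf(\xi_s)ds+W(t,x)$, where $f$ is continuous with linear growth. For each fixed $x$, Davie's theorem \cite{Davie} and localization show that it almost surely has exactly one continuous solution.

Nevertheless, uniqueness almost surely fails at a dense set of points $x$. Indeed, Step 4 provides an $\ell$ and, for infinitely many $n$, a point $x_n\in\cB$ such that $E_n(x_n)$ occurs and \eqref{lamperti} holds at both $x_n$ and $x_n+z_n$. Along a subsequence, $x_n\to x^*$. By the continuity of $W$ and the Arzel\`a--Ascoli theorem, the two sequences of solutions have subsequential limits. These are distinct solutions with the same initial value, both driven by $W(\cdot,x^*)$.
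\end{rem}

\section{Conclusion}\label{sec:concl}

A Lipschitz diffusion coefficient makes the neural field equation well-posed as a random field, and transmits H\"older regularity from the noise to the solution. It does not transmit continuity. Under \textbf{(A)}, the H\"older class of bounded coefficients needed for that purpose is exactly $C_b^{1,1/2}$, and a better modulus for the noise lowers the exponent to $1/(2a+1)$. The gain and the kernel play no part in these thresholds, which come from the absence of smoothing in the noise term.

We have not settled the borderline case $\beta=1/2$ for Lipschitz coefficients. Parts (i) and (ii) of Theorem \ref{thm:cont} are proved only for bounded $\sigma$, and their extension to coefficients of linear growth remains open.

\begin{thebibliography}{99}
\bibitem{BW} P.~C. Bressloff and M.~A. Webber, \emph{Front propagation in stochastic neural fields}, SIAM J. Appl. Dyn. Syst., 11 (2012).
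\bibitem{CG} R.~Catellier and M.~Gubinelli, \emph{Averaging along irregular curves and regularisation of ODEs}, Stochastic Process. Appl., 126 (2016).
\bibitem{CvW} S.~Cox and J.~van Winden, \emph{Sharp supremum and H\"older bounds for stochastic integrals indexed by a parameter}, arXiv:2409.13615.
\bibitem{Davie} A.~M. Davie, \emph{Uniqueness of solutions of stochastic differential equations}, Int. Math. Res. Not. (2007).
\bibitem{Doss} H.~Doss, \emph{Liens entre \'equations diff\'erentielles stochastiques et ordinaires}, Ann. Inst. H. Poincar\'e B, 13 (1977).
\bibitem{FI} O.~Faugeras and J.~Inglis, \emph{Stochastic neural field equations: A rigorous footing}, J. Math. Biol., 71 (2015). References are to the preprint of November 2013, arXiv:1311.5446.
\bibitem{Gub} M.~Gubinelli, \emph{Controlling rough paths}, J. Funct. Anal., 216 (2004).
\bibitem{HR} E.~Hess-Childs and K.~Rowan, \emph{Sharp pathwise nonuniqueness for additive SDEs}, arXiv:2604.23883.
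\bibitem{Kahane} J.-P. Kahane, \emph{Sur le chaos multiplicatif}, Ann. Sci. Math. Qu\'ebec, 9 (1985).
\bibitem{KR} C.~Kuehn and M.~G. Riedler, \emph{Large deviations for nonlocal stochastic neural fields}, J. Math. Neurosci., 4 (2014).
\bibitem{LT} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{RST} A.~Rakhlin, K.~Sridharan and A.~Tewari, \emph{Sequential complexities and uniform martingale laws of large numbers}, Probab. Theory Related Fields, 161 (2015).
\bibitem{RY} D.~Revuz and M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.
\bibitem{SY} C.~Stricker and M.~Yor, \emph{Calcul stochastique d\'ependant d'un param\`etre}, Z. Wahrsch. Verw. Gebiete, 45 (1978).
\bibitem{Suss} H.~J. Sussmann, \emph{On the gap between deterministic and stochastic ordinary differential equations}, Ann. Probab., 6 (1978).
\end{thebibliography}

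\end{document}
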